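\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sep}{sep}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Worst-Case Error and Gap-Free Convergence\\
of Regularized Context-Aware Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context-aware low-rank approximation compresses a weight matrix $W$ while
keeping its action on a calibration matrix $X$. In the COALA framework,
Parkina and Rakhuba regularize this problem with a parameter $\mu$. They bound
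the distance between the regularized and unregularized solutions, provided
that $WX$ has a singular value gap at the target rank.

We determine the worst case of this distance \emph{exactly}. For every $W$,
every rank, every value of the gap and every $\mu$ below the level at which the
gap can close, we give its maximum over $X$ in closed form. For arbitrary $\mu$
we prove an estimate whose constant is optimal for each individual $W$. It
improves the COALA bound by a factor that is always at least two and can be
arbitrarily large. Both results rest on a new trace inequality. Finally, we
remove the gap assumption: for arbitrary $W$ and $X$, including calibration
sets smaller than the target rank, we identify the solutions that
regularization selects and prove an explicit linear rate.
\end{abstract}

\section{Introduction}

A common way to shrink a large neural network is to replace its weight matrices
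by matrices of low rank. This works much better when the error is measured on
the inputs that a layer actually receives~\cite{DRONE,SVDLLM,COALA}. For weights
$W\in\R^{m\times n}$ and activations $X\in\R^{n\times k}$, one solves
\begin{equation}\label{eq:plain}
  \min_{\rank(W')\le r}\|(W-W')X\|_F^2 .
\end{equation}
A small calibration set does not determine the minimizer. Parkina and
Rakhuba~\cite{COALA} therefore consider
\begin{equation}\label{eq:reg}
  \min_{\rank(W')\le r}\|(W-W')X\|_F^2+\mu\|W-W'\|_F^2,\qquad \mu>0 .
\end{equation}
Let $W_\mu$ solve~\eqref{eq:reg}, and let $W_0=U_rU_r^\top W$, where $U_r$ holds
the $r$ dominant left singular vectors of $WX$. Their main
result~\cite[Theorem~1]{COALA} is
\begin{equation}\label{eq:coala}
  \|W_0-W_\mu\|_F\le\frac{2\|W\|_2^2\|W\|_F}{\delta_0}\,\mu
  \qquad\text{if}\quad
  \delta_0:=\sigma_r^2(WX)-\sigma_{r+1}^2(WX)>0 .
\end{equation}
This estimate leaves three matters unresolved.

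\paragraph{The size of the error.}
Experiments in~\cite{COALA} indicate that division by the gap is unavoidable.
They do not tell how far regularization can move the solution for a given layer
and a given gap.

\paragraph{The role of the spectrum.}
The factor $\|W\|_F$ grows with the dimensions of the layer, although
$W_0-W_\mu$ has rank at most $2r$. Also, the error vanishes when all nonzero
singular values of $W$ coincide, which~\eqref{eq:coala} does not detect.

\paragraph{Very few samples.}
If $\rank(X)<r$, then $\sigma_r(WX)=\sigma_{r+1}(WX)=0$ and~\eqref{eq:coala}
does not apply. This is the regime in which regularization is needed most.

\medskip
We address these points with the following results.
\begin{itemize}
\item For each $W$, we compute the maximum of $\|W_0-W_\mu\|_F$ over all $X$
  with a prescribed gap and construct a maximizer (Theorem~\ref{thm:exact}).
  The formula holds on the whole interval of $\mu$ on which the gap is
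  guaranteed to stay open.
\item For all $\mu>0$, we prove
  $\|W_0-W_\mu\|_F\le K_r(W)\,\mu/(\delta_0+\delta_\mu)$, where $\delta_\mu$ is
  the gap of the regularized problem (Theorem~\ref{thm:linear}). The explicit
  constant $K_r(W)$ cannot be decreased for any $W$. In particular, the best
  constant in~\eqref{eq:coala} is $1$.
\item With no assumption on $W$ or $X$, we bound the distance from $W_\mu$ to
  those solutions of~\eqref{eq:plain} that are nearest to $W$ by an explicit
  multiple of $\mu$ (Theorem~\ref{thm:nogap}).
\end{itemize}

\section{Related Work}

Problem~\eqref{eq:plain} is an instance of reduced-rank
regression~\cite{Izenman}, whose ridge version was studied in~\cite{MZ}. It
underlies compression methods such as DRONE~\cite{DRONE} and
SVD-LLM~\cite{SVDLLM}. The recent papers~\cite{Swift,RV} concern formulas for
its solution and their cost. Limits of solutions under a change of weights have
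been considered for entrywise weighted problems~\cite{DuttaLi,Terray}. For the
pair \eqref{eq:plain}--\eqref{eq:reg}, the best estimates known to us are those
of~\cite{COALA}. We take from that work the reduction to the dominant
eigenspaces of $WXX^\top W^\top+\mu WW^\top$.

The rotation of an eigenspace is controlled by the $\sin\Theta$ and
$\sin2\Theta$ theorems of Davis and Kahan~\cite{DK}; see also~\cite{YWS}.
Seelmann~\cite{Seelmann} obtained the sharp bound on the largest angle under a
semidefinite perturbation. Li and Mathias~\cite{LM} and Massey, Stojanoff and
Z\'arate~\cite{MSZ} bound an off-diagonal block of a Hermitian matrix by the
differences between its large and small eigenvalues, known as the spectral
spread. Our pairing of eigenvalues is the same as theirs. These tools control
the angles between two subspaces. In our problem each angle has a weight, and
the weights are determined by the same matrix $WW^\top$ that causes the
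rotation. The main new step is to bound the angles and the weights together.

Without a gap, the analytic perturbation theory of Rellich and Kato~\cite{Kato}
describes the eigenspaces asymptotically as $\mu\to0$. To obtain an explicit
bound for all $\mu$, we use a first-order Schrieffer--Wolff
transformation~\cite{BDL} and a curvature argument in the style of Vu and
Lei~\cite{VuLei}. Like Arrieta Zuccalli and Massey~\cite{AZM}, we measure the
distance to the whole class of dominant subspaces when there are ties.

\section{Solutions with and without Regularization}

Let $\rho=\rank(W)$. If $r\ge\rho$, then $W$ solves both problems, so we assume
$1\le r<\rho$ throughout. We regard
\[
  A=WXX^\top W^\top,\qquad B=WW^\top
\]
as operators on the $\rho$-dimensional space $\mathcal R=\range(W)$. Eigenvalues
are listed in nonincreasing order, and all projectors are orthogonal. A
\emph{leading projector of rank $j$} of a symmetric operator $H$ is a projector
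onto the span of orthonormal eigenvectors for
$\lambda_1(H),\dots,\lambda_j(H)$. By Ky Fan's principle, these are precisely
the maximizers of $\tr(PH)$ among projectors $P$ of rank $j$.

Let $\Pi_+$, $\Pi_0$, $\Pi_-$ be the spectral projectors of $A$ for the
eigenvalues greater than, equal to and less than $\lambda_r(A)$. Put
$r_0=r-\rank(\Pi_+)\ge1$, and let $B_0$ be the restriction of $\Pi_0B\Pi_0$ to
$\range(\Pi_0)$. Denote by $\mathcal S$ the set of those solutions
of~\eqref{eq:plain} for which $\|W-W'\|_F$ is smallest.

\begin{prop}\label{prop:sol}
The solutions of~\eqref{eq:reg} are the matrices $QW$, where $Q$ is a leading
projector of rank $r$ of $A+\mu B$. Moreover,
\[
  \mathcal S=\{(\Pi_++P')W:\ P'\text{ is a leading projector of rank $r_0$ of }B_0\}.
\]
\end{prop}

\begin{proof}
Let $\rank(W')\le r$, and let $\Pi$ project $\R^m$ onto $\mathcal R$. Choose a
projector $P$ of rank $r$ with
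$\range(\Pi W')\subseteq\range(P)\subseteq\mathcal R$. Then
$(\Pi-P)(W-W')=W-PW$, so for every matrix $Y$ with $n$ rows
\[
  \|(W-W')Y\|_F^2=\|(W-PW)Y\|_F^2+\|(PW-W')Y\|_F^2 .
\]
Take $Y=X$ and $Y=I$. Passing from $W'$ to $PW$ does not increase
$\|(W-W')X\|_F^2$, and it strictly decreases $\|W-W'\|_F^2$ unless $W'=PW$. For
$W'=PW$ these quantities equal $\tr A-\tr(PA)$ and $\tr B-\tr(PB)$. This proves
the first claim. The maximizers of $\tr(PA)$ are the projectors $\Pi_++P'$ with
$P'\preceq\Pi_0$ of rank $r_0$. Maximizing $\tr(PB)$ among them gives the second.
\end{proof}

If $\delta_0>0$, then $r_0=\rank(\Pi_0)$ and $\mathcal S=\{W_0\}$. The gap of the
regularized problem is
\[
  \delta_\mu=\lambda_r(A+\mu B)-\lambda_{r+1}(A+\mu B)
  =\sigma_r^2(W\widetilde X)-\sigma_{r+1}^2(W\widetilde X),
  \qquad \widetilde X=\begin{bmatrix}X&\sqrt\mu\,I\end{bmatrix}.
\]
It can be read off the SVD that is computed in~\cite[Algorithm~2]{COALA}. If
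$\delta_\mu=0$, then~\eqref{eq:reg} has several solutions, and $W_\mu$ denotes
any one of them.

\section{Sharp Convergence Estimates}

Let $\beta_a=\sigma_a^2(W)$, $a=1,\dots,\rho$, be the eigenvalues of $B$, and let
$p=\min\{r,\rho-r\}$. We pair the largest eigenvalues with the smallest ones:
\[
  d_a=\beta_a-\beta_{\rho+1-a},\qquad
  w_a=\beta_a+\beta_{\rho+1-a},\qquad a=1,\dots,p .
\]
Write $\omega=d_1=\beta_1-\beta_\rho$. By Weyl's inequalities,
$|\delta_\mu-\delta_0|\le\mu\omega$. Hence $W_\mu$ is unique when
$\mu\omega<\delta_0$.

\paragraph{How far can regularization move the solution?}
In this range of $\mu$, the answer depends only on $r$, the ratio of $\mu$ to
the gap, and the singular values of $W$.

\begin{theorem}\label{thm:exact}
Let $W\in\R^{m\times n}$, $k\ge r$, and let $\mu,\delta>0$ satisfy
$\mu\omega<\delta$. Then
\begin{equation}\label{eq:exact}
  \max_{\substack{X\in\R^{n\times k}\\ \sigma_r^2(WX)-\sigma_{r+1}^2(WX)\ge\delta}}
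  \|W_0-W_\mu\|_F^2
  \;=\;\frac12\sum_{a=1}^{p}w_a
  \left(1-\sqrt{1-\frac{\mu^2d_a^2}{\delta^2}}\,\right).
\end{equation}
The maximum is attained at a matrix $X$ whose gap equals $\delta$.
\end{theorem}
\begin{proof}
The upper bound and the maximizer are given in Appendix~\ref{app:gap}.
\end{proof}

The restriction on $\mu$ is necessary. At $\mu\omega=\delta$ the solution can
jump, and the formula fails (Example~\ref{ex:jump}). For small $\mu$, the
worst-case error is
\begin{equation}\label{eq:K}
  \frac{K_r(W)}{2\delta}\,\mu+O(\mu^3),\qquad\text{where}\quad
  K_r(W)=\Bigl(\sum_{a=1}^p w_ad_a^2\Bigr)^{1/2}.
\end{equation}
The same constant governs the error for every $\mu$.

\begin{theorem}\label{thm:linear}
Let $W\in\R^{m\times n}$ and $X\in\R^{n\times k}$ satisfy $\delta_0>0$. For every
$\mu>0$ and every solution $W_\mu$ of~\eqref{eq:reg},
\begin{equation}\label{eq:linear}
  \|W_0-W_\mu\|_F\le\frac{K_r(W)}{\delta_0+\delta_\mu}\,\mu .
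\end{equation}
For each fixed $W$ and $r$, the number $K_r(W)$ is the smallest constant for
which~\eqref{eq:linear} holds for all such $X$ and $\mu$.
\end{theorem}
\begin{proof}
This is also proved in Appendix~\ref{app:gap}.
\end{proof}

\begin{corollary}\label{cor:compare}
If $\delta_0>0$, then for all $\mu>0$
\[
  \|W_0-W_\mu\|_F
  \le\frac{\bigl(\sum_{a\le p}\sigma_a^6(W)\bigr)^{1/2}}{\delta_0+\delta_\mu}\,\mu
  \le\frac{\|W\|_2^2\,\min\{\|W\|_F,\ \sqrt r\,\|W\|_2\}}{\delta_0}\,\mu .
\]
The factor $2$ in~\eqref{eq:coala} can be replaced by $1$ and by no smaller
number.
\end{corollary}
\begin{proof}
We have
$w_ad_a^2=(\beta_a^2-\beta_{\rho+1-a}^2)(\beta_a-\beta_{\rho+1-a})\le\beta_a^3$,
which gives both inequalities. Example~\ref{ex:jump} shows that the factor $1$
is needed.
\end{proof}

Thus~\eqref{eq:linear} improves~\eqref{eq:coala} by a factor of at least
\[
  2\Bigl(1+\frac{\delta_\mu}{\delta_0}\Bigr)
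  \max\Bigl\{1,\frac{\|W\|_F}{\sqrt r\,\|W\|_2}\Bigr\}.
\]
As $\mu\to0$, this factor tends to a limit of at least $4$. It is unbounded as
the stable rank of $W$ grows with $r$ fixed.

\begin{remark}\label{rem:known}
The squared error equals $\sum_a\tau_a\sin^2\theta_a$, where $\theta_a$ are
principal angles and $\tau_a$ is the trace of $B$ on the plane of the $a$-th
angle. One can bound the angles with the tools of~\cite{DK,LM,MSZ} and,
separately, the traces by Ky Fan's principle. This leads to the right-hand side
of~\eqref{eq:exact} with $\beta_{2a-1}+\beta_{2a}$ in place of $w_a$. That value
can be too large by a factor approaching $2$, as for $r=1$ and
$\beta=(1,1,\varepsilon)$. The reason is that a plane carrying only large
eigenvalues of $B$ has a large trace but rotates little. Lemma~\ref{lem:trace}
quantifies this trade-off without loss.
\end{remark}

\section{Convergence without a Gap}

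\paragraph{Which solution is selected when the gap is zero?}
In this case the formula $U_rU_r^\top W$ depends on an arbitrary choice of
singular vectors. The appropriate target is the set $\mathcal S$. For a
symmetric operator $H$, define
\[
  \sep_j(H)=\min\{|\lambda_a(H)-\lambda_j(H)|:\ \lambda_a(H)\ne\lambda_j(H)\},
\]
with $\min\emptyset=\infty$ and $1/\infty=0$. This quantity is always positive.

\begin{theorem}\label{thm:nogap}
Let $W\in\R^{m\times n}$ and $X\in\R^{n\times k}$ be arbitrary, and put
$\Delta_1=\sep_r(A)$ and $\Delta_2=\sep_{r_0}(B_0)$. For every $\mu>0$ and every
solution $W_\mu$ of~\eqref{eq:reg}, there is $W_*\in\mathcal S$ such that
\begin{equation}\label{eq:nogap}
  \|W_*-W_\mu\|_F\le
  \Bigl(3+\frac{2\omega}{\Delta_2}\Bigr)\frac{\|W\|_2^2\|W\|_F}{\Delta_1}\,\mu .
\end{equation}
\end{theorem}
\begin{proof}
The argument occupies Appendix~\ref{app:nogap}.
\end{proof}

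The dependence on the product $\Delta_1\Delta_2$ cannot be avoided
(Example~\ref{ex:product}). For small calibration sets, the limit takes a simple
form.

\begin{corollary}
Suppose that $j=\rank(WX)$ satisfies $1\le j<r$. Let $U_j$ be an orthonormal
basis of $\range(WX)$, and let $R=W-U_jU_j^\top W$. If
$\sigma_{r-j}(R)>\sigma_{r-j+1}(R)$, then $W_\mu$ converges as $\mu\to0$ to
\[
  W_*=U_jU_j^\top W+R_{r-j},
\]
where $R_{r-j}$ is the truncated SVD of $R$ of rank $r-j$.
Estimate~\eqref{eq:nogap} holds with $\Delta_1=\sigma_j^2(WX)$.
\end{corollary}
\begin{proof}
Here $\lambda_r(A)=0$, so $\Pi_+=U_jU_j^\top$, $\Pi_-=0$ and
$\Pi_0B\Pi_0=RR^\top$. By Proposition~\ref{prop:sol}, $\mathcal S=\{W_*\}$.
\end{proof}

In words, the limit reproduces the layer exactly on the calibration data and
spends the remaining rank on the best approximation of the rest of $W$.

\section{Limitations}

We determine the exact worst case only for $\mu\omega<\delta$. For larger $\mu$,
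Theorem~\ref{thm:linear} is an upper bound that need not be attained at a given
$\mu$. The numerical constants in Theorem~\ref{thm:nogap} are not optimized.
Further information on $X$ can lead to smaller bounds. For instance, the
full-rank estimate in the appendix of~\cite{COALA} involves the least singular
value of $X$, and we do not claim to dominate it in all cases. Our results are
theoretical and do not address downstream model quality.

\section{Conclusion}

We found the exact worst-case effect of regularization on context-aware low-rank
approximation, for every weight matrix and up to the point where the solution
can become nonunique. The first-order term of this formula gives an estimate
with an optimal constant for all values of the parameter. When the gap vanishes,
the regularized solutions still approach, at an explicit linear rate, the
unregularized solutions nearest to the original weights.

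\appendix

\section{Basics of Principal Angles and Majorization}

We use the following three classical facts; see~\cite[Chapters II, III and
VII]{Bhatia}.

\begin{lemma}[CS decomposition]\label{lem:cs}
Let $P,Q$ be projectors of rank $r$ on a Euclidean space of dimension $\rho$.
There exist $\ell\le\min\{r,\rho-r\}$, angles
$\pi/2\ge\theta_1\ge\dots\ge\theta_\ell>0$, and orthonormal vectors
$f_1,\dots,f_\ell\in\range(P)$, $g_1,\dots,g_\ell\in\ker(P)$ such that
\[
  f_a'=\cos\theta_a\,f_a+\sin\theta_a\,g_a\in\range(Q),\qquad
  g_a'=-\sin\theta_a\,f_a+\cos\theta_a\,g_a\in\ker(Q),
\]
and $P=Q$ on the orthogonal complement of all these vectors. In particular,
$(P-Q)^2=\sum_a\sin^2\theta_a\,(f_af_a^\top+g_ag_a^\top)$.
\end{lemma}

\begin{lemma}[Cauchy interlacing]\label{lem:interlace}
Let $H$ be symmetric of order $\rho$, and let $V$ have $j$ orthonormal columns.
For $a\le j$, the $a$-th largest eigenvalue of $V^\top HV$ is at most
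$\lambda_a(H)$, and its $a$-th smallest eigenvalue is at least
$\lambda_{\rho+1-a}(H)$.
\end{lemma}

\begin{lemma}\label{lem:major}
Suppose that $\sum_{a\le j}x_a\le\sum_{a\le j}z_a$ for $j=1,\dots,\ell$.
\begin{enumerate}
\item[(i)] (Summation by parts.) If $c_1\ge\dots\ge c_\ell\ge0$, then
  $\sum_a c_ax_a\le\sum_a c_az_a$.
\item[(ii)] (Tomi\'c--Weyl.) If both sequences are nonincreasing, and $\kappa$
  is convex and nondecreasing on an interval containing them, then
  $\sum_{a\le j}\kappa(x_a)\le\sum_{a\le j}\kappa(z_a)$ for $j=1,\dots,\ell$.
\end{enumerate}
\end{lemma}

\section{A Trace Inequality}

For a symmetric matrix $H$, let $[H]_+$ be the matrix obtained by replacing its
negative eigenvalues by zero. For Hermitian matrices we write
$\langle Y,Y'\rangle=\tr(YY')$. The next lemma extends the scalar inequality
$D(M+N)\le M^2-N^2$, valid for $M,N\ge0$ and $0\le D\le M-N$, to matrices that
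need not commute.

\begin{lemma}\label{lem:trace}
Let $\varphi_1,\dots,\varphi_j\in[0,\pi/4]$ and $D=\diag(\sin2\varphi_a)$. Let
$M,N\succeq0$ and $\Gamma\succeq I$ be real symmetric $j\times j$ matrices with
\[
  (M-N)_{ab}=\sin(\varphi_a+\varphi_b)\,\Gamma_{ab}\qquad\text{for all }a,b .
\]
Then, for every $\alpha\ge0$,
\begin{equation}\label{eq:trace}
  \tr\bigl(D(M+N)\bigr)\le\tr[M^2-\alpha^2I]_++\tr[\alpha^2I-N^2]_+ .
\end{equation}
\end{lemma}

\begin{proof}
Set
\[
  E=M-N,\qquad \xi=[M-\alpha I]_+,\qquad \zeta=[\alpha I-N]_+,\qquad \eta=E-\xi .
\]
Then $\xi\succeq0$ and $0\preceq\zeta\preceq\alpha I$. Since
$M\preceq\alpha I+\xi$, we also have $\eta\preceq\alpha I-N\preceq\zeta$. The
right-hand side of~\eqref{eq:trace} equals
\begin{equation}\label{eq:rhs}
  \tr(2\alpha\xi+\xi^2)+\tr(2\alpha\zeta-\zeta^2).
\end{equation}
From $M+N=2M-E\preceq2\alpha I+2\xi-E$, $D\succeq0$ and
$\tr(DE)=\tr(\Gamma D^2)$, we obtain
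\begin{equation}\label{eq:start}
  \tr\bigl(D(M+N)\bigr)\le2\alpha\tr D+2\tr(D\xi)-\tr(\Gamma D^2).
\end{equation}

\emph{Step 1: a complex change of basis.}
Let $U=\diag(e^{\ii\varphi_a})$, and write $\hat Y=UYU^*$. This map preserves
traces, products and the semidefinite order, and it fixes $D$. Let
$z_a=e^{\ii\varphi_a}\sin\varphi_a$ and $Z=\diag(z_a)$. We have
\[
  z_a+\bar z_b=\frac{e^{2\ii\varphi_a}-e^{-2\ii\varphi_b}}{2\ii}
  =e^{\ii(\varphi_a-\varphi_b)}\sin(\varphi_a+\varphi_b).
\]
Also, $2\sin^2\varphi\le\sin^22\varphi$ for $\varphi\in[0,\pi/4]$. Therefore
\begin{equation}\label{eq:Z}
  \hat\xi+\hat\eta=\hat E=Z\Gamma+\Gamma Z^*,\qquad Z+Z^*=D,\qquad
  2Z^*Z\preceq D^2 .
\end{equation}
Multiply the first identity by $\Gamma^{-1}$ and take the trace. As
$\hat\xi\succeq0$ and $\Gamma^{-1}\preceq I$,
\begin{equation}\label{eq:lin}
  \tr D=\tr(\Gamma^{-1}\hat\xi)+\tr(\Gamma^{-1}\hat\eta)
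  \le\tr\xi+\tr(\Gamma^{-1}\hat\eta).
\end{equation}

\emph{Step 2: a quadratic estimate.}
For the rest of the proof, matrix entries refer to an orthonormal eigenbasis of
$\Gamma$, with eigenvalues $\gamma_a\ge1$. The matrices $Z$ and $D$ need not be
diagonal in this basis. Define a linear map on Hermitian matrices by
\[
  \mathcal L(Y)=\int_0^\infty e^{-s(\Gamma-I/2)}\,Y\,e^{-s(\Gamma-I/2)}\,ds,
  \qquad\text{that is,}\qquad
  \mathcal L(Y)_{ab}=\frac{Y_{ab}}{\gamma_a+\gamma_b-1}.
\]
The first formula shows that $\mathcal L$ preserves the semidefinite order. The
second shows that it is self-adjoint and positive definite for
$\langle\cdot,\cdot\rangle$. By~\eqref{eq:Z},
\[
  \hat\eta_{ab}=(\gamma_b-1)Z_{ab}+(\gamma_a-1)\overline{Z_{ba}}+(D-\hat\xi)_{ab}.
\]
The Cauchy--Schwarz inequality with the weights $\gamma_b-1$, $\gamma_a-1$ and
$1$ gives
\[
  \frac{|\hat\eta_{ab}|^2}{\gamma_a+\gamma_b-1}
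  \le(\gamma_b-1)|Z_{ab}|^2+(\gamma_a-1)|Z_{ba}|^2+|(D-\hat\xi)_{ab}|^2 .
\]
Summing over $a,b$ and using $2Z^*Z\preceq D^2$, we find
\begin{equation}\label{eq:quad}
  \langle\hat\eta,\mathcal L(\hat\eta)\rangle
  \le2\tr\bigl((\Gamma-I)Z^*Z\bigr)+\|D-\xi\|_F^2
  \le\tr(\Gamma D^2)-2\tr(D\xi)+\tr\xi^2 .
\end{equation}
Substitute~\eqref{eq:lin} and~\eqref{eq:quad} into~\eqref{eq:start}. The result
is
\[
  \tr\bigl(D(M+N)\bigr)\le\tr(2\alpha\xi+\xi^2)+F(\hat\eta),\qquad
  F(Y):=2\alpha\tr(\Gamma^{-1}Y)-\langle Y,\mathcal L(Y)\rangle .
\]
In view of~\eqref{eq:rhs}, it remains to show that
$F(\hat\eta)\le F(\hat\zeta)\le\tr(2\alpha\zeta-\zeta^2)$.

\emph{Step 3: replacing $\eta$ by $\zeta$.}
Since $\hat\zeta\preceq\alpha I$, we have
$\mathcal L(\hat\zeta)\preceq\alpha(2\Gamma-I)^{-1}\preceq\alpha\Gamma^{-1}$. The
function $F$ is concave and $\hat\eta\preceq\hat\zeta$, so
\[
  F(\hat\eta)\le F(\hat\zeta)
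  +2\bigl\langle\alpha\Gamma^{-1}-\mathcal L(\hat\zeta),\ \hat\eta-\hat\zeta\bigr\rangle
  \le F(\hat\zeta).
\]

\emph{Step 4: bounding $F(\hat\zeta)$.}
We have $\alpha\hat\zeta\succeq\hat\zeta^2$ and $I-\Gamma^{-1}\succeq0$. Hence
\begin{align*}
  \tr(2\alpha\zeta-\zeta^2)-F(\hat\zeta)
  &\ge2\tr\bigl((I-\Gamma^{-1})\hat\zeta^2\bigr)-\tr\hat\zeta^2
     +\langle\hat\zeta,\mathcal L(\hat\zeta)\rangle\\
  &=\sum_{a,b}|\hat\zeta_{ab}|^2
    \Bigl(1-\frac1{\gamma_a}-\frac1{\gamma_b}+\frac1{\gamma_a+\gamma_b-1}\Bigr)\\
  &=\sum_{a,b}|\hat\zeta_{ab}|^2\,
    \frac{(\gamma_a+\gamma_b)(\gamma_a-1)(\gamma_b-1)}
         {\gamma_a\gamma_b(\gamma_a+\gamma_b-1)}\ \ge\ 0 .\qedhere
\end{align*}
\end{proof}

\section{Convergence Proofs (With a Gap)}\label{app:gap}

Assume $\delta_0>0$ and put $C=A+\mu B$. By Proposition~\ref{prop:sol}, $W_0=PW$
and $W_\mu=QW$, where $P$ and $Q$ are leading projectors of rank $r$ of $A$ and
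$C$. Apply Lemma~\ref{lem:cs} to them on $\mathcal R$. Then $\ell\le p$ and
\begin{equation}\label{eq:error}
  \|W_0-W_\mu\|_F^2=\tr\bigl((P-Q)^2B\bigr)=\sum_{a=1}^\ell\tau_a\sin^2\theta_a,
  \qquad \tau_a=f_a^\top Bf_a+g_a^\top Bg_a .
\end{equation}
For the upper bounds we may assume $\ell\ge1$. Both theorems follow from one
auxiliary statement.

\begin{lemma}\label{lem:two}
Consider either of the following settings:
\begin{enumerate}
\item[(a)] $\mu\omega<\delta\le\delta_0$, \ $t=\mu/\delta$, \
  $y_a=\sin2\theta_a$;
\item[(b)] $\mu>0$ is arbitrary, \ $t=\mu/(\delta_0+\delta_\mu)$, \
  $y_a=\sin\theta_a$.
\end{enumerate}
In setting (a), all angles are less than $\pi/4$. In both settings
$y_a\in[0,td_1]$, and every nonnegative, nondecreasing, convex function $\kappa$
on $[0,td_1]$ satisfies
\begin{equation}\label{eq:kappa}
  \sum_{a=1}^\ell\tau_a\,y_a\,\kappa(y_a)\le\sum_{a=1}^p w_a\,td_a\,\kappa(td_a).
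\end{equation}
\end{lemma}

\begin{proof}
Fix $j\le\ell$ and define $j\times j$ matrices by
\[
  (\Gamma_A)_{ab}=f_a^\top Af_b-g_a^\top Ag_b,\qquad
  (\Gamma_C)_{ab}=(f_a')^\top Cf_b'-(g_a')^\top Cg_b' .
\]
Since $P$ and $Q$ are leading projectors, $\Gamma_A\succeq\delta_0I$ and
$\Gamma_C\succeq\delta_\mu I\succeq0$. Moreover, $f_a^\top Ag_b=0$ and
$(f_a')^\top Cg_b'=0$ for all $a,b$. In setting (a),
\[
  (\Gamma_C)_{11}\cos2\theta_1=f_1^\top Cf_1-g_1^\top Cg_1\ge\delta_0-\mu\omega>0,
\]
so $\theta_1<\pi/4$. Thus $y_1\ge\dots\ge y_\ell\ge0$ in both settings.

For angles $\varphi_1,\dots,\varphi_j$ to be chosen below, let
\begin{align*}
  u_a^\pm&=\cos(\varphi_a\pm\tfrac\pi4)\,f_a+\sin(\varphi_a\pm\tfrac\pi4)\,g_a\\
  &=\cos(\varphi_a-\theta_a\pm\tfrac\pi4)\,f_a'
   +\sin(\varphi_a-\theta_a\pm\tfrac\pi4)\,g_a' .
\end{align*}
These $2j$ vectors are orthonormal. Define $B^\pm_{ab}=(u_a^\pm)^\top Bu_b^\pm$.
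Then $B^\pm\succeq0$ and $B^+_{aa}+B^-_{aa}=\tau_a$. For all real $x,x'$,
\begin{align*}
  \cos(x+\tfrac\pi4)\cos(x'+\tfrac\pi4)-\cos(x-\tfrac\pi4)\cos(x'-\tfrac\pi4)
    &=-\sin(x+x'),\\
  \sin(x+\tfrac\pi4)\sin(x'+\tfrac\pi4)-\sin(x-\tfrac\pi4)\sin(x'-\tfrac\pi4)
    &=\sin(x+x').
\end{align*}
Write $\mu B=C-A$. Use the first expression for $u_a^\pm$ in the terms with $A$,
and the second in the terms with $C$. This gives
\[
  \mu(B^+-B^-)_{ab}=\sin(\varphi_a+\varphi_b)\,(\Gamma_A)_{ab}
  +\sin(\theta_a+\theta_b-\varphi_a-\varphi_b)\,(\Gamma_C)_{ab}.
\]
In setting (a), choose $\varphi_a=\theta_a$ and $\Gamma=\Gamma_A/\delta$. In
setting (b), choose $\varphi_a=\theta_a/2$ and
$\Gamma=(\Gamma_A+\Gamma_C)/(\delta_0+\delta_\mu)$. In both cases
$\varphi_a\in[0,\pi/4]$, $\sin2\varphi_a=y_a$, $\Gamma\succeq I$, and
\begin{equation}\label{eq:relation}
  (tB^+-tB^-)_{ab}=\sin(\varphi_a+\varphi_b)\,\Gamma_{ab}.
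\end{equation}

Taking the trace in~\eqref{eq:relation} and applying Lemma~\ref{lem:interlace},
we get
\begin{equation}\label{eq:maj1}
  \sum_{a\le j}y_a\le t\,(\tr B^+-\tr B^-)\le\sum_{a\le j}td_a .
\end{equation}
Next, apply Lemma~\ref{lem:trace} with $M=tB^+$, $N=tB^-$ and $\alpha=t\beta_p$.
Since $2p\le\rho$, we have $\beta_a\ge\beta_p\ge\beta_{\rho+1-a}$ for $a\le p$.
Lemma~\ref{lem:interlace} therefore yields
\[
  t\sum_{a\le j}\tau_ay_a
  \le t^2\sum_{a\le j}(\beta_a^2-\beta_p^2)
    +t^2\sum_{a\le j}(\beta_p^2-\beta_{\rho+1-a}^2),
\]
that is,
\begin{equation}\label{eq:maj2}
  \sum_{a\le j}\tau_ay_a\le\sum_{a\le j}t\,w_ad_a .
\end{equation}

Inequalities~\eqref{eq:maj1} and~\eqref{eq:maj2} hold for every $j\le\ell$. In
particular, $y_1\le td_1$. The sequences $\kappa(y_a)$ and
$w_ad_a=\beta_a^2-\beta_{\rho+1-a}^2$ are nonnegative and nonincreasing, so
\[
  \sum_{a\le\ell}\tau_ay_a\,\kappa(y_a)
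  \le\sum_{a\le\ell}t\,w_ad_a\,\kappa(y_a)
  \le\sum_{a\le\ell}t\,w_ad_a\,\kappa(td_a).
\]
The first step uses~\eqref{eq:maj2} and Lemma~\ref{lem:major}(i). The second
uses~\eqref{eq:maj1} and Lemma~\ref{lem:major}(ii), followed by
Lemma~\ref{lem:major}(i). Adding the nonnegative terms with $\ell<a\le p$
proves~\eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} Use setting (a) of Lemma~\ref{lem:two}, in which $td_1<1$,
with
\[
  \kappa(y)=\frac{1-\sqrt{1-y^2}}{2y}=\frac y4+\frac{y^3}{16}+\cdots,
  \qquad\kappa(0)=0 .
\]
All Taylor coefficients of $1-\sqrt{1-y^2}$ are nonnegative, so $\kappa$ is
nonnegative, nondecreasing and convex on $[0,1)$. Since $\theta_a<\pi/4$, we have
$y_a\kappa(y_a)=(1-\cos2\theta_a)/2=\sin^2\theta_a$. By~\eqref{eq:error},
inequality~\eqref{eq:kappa} is the required bound.

\emph{A maximizer.} Let $e_1,\dots,e_\rho$ be an orthonormal basis of
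$\mathcal R$ with $Be_a=\beta_ae_a$. For $a\le p$, now define
\[
  \theta_a=\frac12\arcsin\frac{\mu d_a}{\delta}\in[0,\tfrac\pi4),\qquad
  q_a=\frac{e_{\rho+1-a}+e_a}{\sqrt2},\qquad
  q_a'=\frac{e_{\rho+1-a}-e_a}{\sqrt2},
\]
and $f_a=\cos\theta_a\,q_a+\sin\theta_a\,q_a'$. If $r>p$, then $r=\rho-p$, so the
vectors $e_a$ with $p<a\le r$ are orthogonal to all of these. Hence
\[
  P=\sum_{a\le p}f_af_a^\top+\sum_{p<a\le r}e_ae_a^\top,\qquad
  Q=\sum_{a\le p}q_aq_a^\top+\sum_{p<a\le r}e_ae_a^\top
\]
are projectors of rank $r$. Let $V\in\R^{m\times k}$ consist of an orthonormal
basis of $\range(P)$ and $k-r$ zero columns. Put $X=\sqrt\delta\,W^\dagger V$,
where $W^\dagger$ is the pseudoinverse. Then $WX=\sqrt\delta\,V$, so
$A=\delta P$, $\delta_0=\delta$ and $W_0=PW$.

The plane spanned by $q_a,q_a'$ is invariant under $P$ and $B$. In this basis,
$C=\delta P+\mu B$ acts on it by
\[
  \delta\begin{pmatrix}\cos^2\theta_a&\frac12\sin2\theta_a\\
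                       \frac12\sin2\theta_a&\sin^2\theta_a\end{pmatrix}
  +\frac\mu2\begin{pmatrix}w_a&-d_a\\-d_a&w_a\end{pmatrix}
  =\begin{pmatrix}\delta\cos^2\theta_a+\frac{\mu w_a}2&0\\
                  0&\delta\sin^2\theta_a+\frac{\mu w_a}2\end{pmatrix}.
\]
The eigenvalue of $q_a$ is the larger of the two. It is thus at least
$f_a^\top Cf_a\ge\delta+\mu\beta_\rho$. The eigenvalue of $q_a'$ is at most the
Rayleigh quotient of a vector in the plane orthogonal to $f_a$, hence at most
$\mu\beta_1$. The remaining eigenvectors are the $e_a$ with $p<a\le\rho-p$. Their
eigenvalues are $\delta+\mu\beta_a$ if $a\le r$ and $\mu\beta_a$ otherwise.

Since $\delta+\mu\beta_\rho>\mu\beta_1$, the unique leading projector of rank $r$
of $C$ is $Q$. Therefore
\[
  \|W_0-W_\mu\|_F^2=\tr\bigl((P-Q)^2B\bigr)=\sum_{a\le p}w_a\sin^2\theta_a,
\]
which is the right-hand side of~\eqref{eq:exact}.
\end{proof}

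\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Use setting (b) of Lemma~\ref{lem:two} with $\kappa(y)=y$. Together
with~\eqref{eq:error}, it gives
$\|W_0-W_\mu\|_F^2\le t^2\sum_{a\le p}w_ad_a^2$, which is~\eqref{eq:linear}.

For optimality, fix $\delta>0$. For each small $\mu$, take the maximizer $X$
constructed above. Then $\delta_0=\delta$ and $|\delta_\mu-\delta|\le\mu\omega$.
By~\eqref{eq:K}, the ratio $(\delta_0+\delta_\mu)\|W_0-W_\mu\|_F/\mu$ tends to
$K_r(W)$ as $\mu\to0$.
\end{proof}

\section{Convergence Proofs (Without a Gap)}\label{app:nogap}

We first record a perturbation bound that allows ties. It is a variant of
results in~\cite{VuLei,AZM}, and we prove it in the form that we need.

\begin{lemma}\label{lem:ties}
Let $H,\widetilde H$ be symmetric with $g=\sep_r(H)<\infty$. For every leading
projector $Q$ of rank $r$ of $\widetilde H$, there is a leading projector $P$ of
rank $r$ of $H$ with $\|P-Q\|_F\le2\|\widetilde H-H\|_F/g$.
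\end{lemma}

\begin{proof}
Subtracting the same multiple of $I$ from both matrices, assume
$\lambda_r(H)=0$. Let $T_+,T_0,T_-$ be the spectral projectors of $H$ for its
positive, zero and negative eigenvalues. Put
\[
  j=r-\rank(T_+)\le\rank(T_0),\qquad u=\tr\bigl(T_+(I-Q)\bigr),\qquad v=\tr(T_-Q).
\]
The space $\range(Q)\cap\ker(T_+)$ has dimension at least $j$. Let $Q'$ project
onto a $j$-dimensional subspace of it. Choose a projector $P'$ of rank $j$ with
$\range(T_0Q')\subseteq\range(P')\subseteq\range(T_0)$. Then $P'Q'=T_0Q'$ and
$Q'\preceq Q$, so
\[
  \tr(P'Q)\ge\tr(P'Q')=j-\tr(T_-Q')\ge j-v .
\]
Thus $P=T_++P'$ is a leading projector of $H$, and
$\|P-Q\|_F^2=2r-2\tr(PQ)\le2(u+v)$. Furthermore,
\[
  \tr\bigl(H(P-Q)\bigr)=\tr\bigl(HT_+(I-Q)\bigr)-\tr(HT_-Q)\ge g(u+v),
\]
while $\tr(\widetilde H(P-Q))\le0$ by the choice of $Q$. It follows that
\[
  \tfrac g2\|P-Q\|_F^2\le\tr\bigl((H-\widetilde H)(P-Q)\bigr)
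  \le\|\widetilde H-H\|_F\,\|P-Q\|_F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
Write $W_\mu=QW$ as in Proposition~\ref{prop:sol}. If $\Delta_1=\infty$ or
$\omega=0$, then $A$ or $B$ is a multiple of the identity on $\mathcal R$. In
this case $Q$ maximizes both $\tr(QA)$ and $\tr(QB)$, so $W_\mu\in\mathcal S$. If
$\mu\omega>\Delta_1/2$, then the right-hand side of~\eqref{eq:nogap} exceeds
$\|W\|_F$, because $\omega\le\|W\|_2^2$. Any $W_*=PW\in\mathcal S$ then works,
since $\|P-Q\|_2\le1$. We may therefore assume
$0<\mu\omega\le\Delta_1/2<\infty$.

\emph{Step 1: removing the coupling between the blocks.}
Let
\[
  B_{\rm d}=\Pi_+B\Pi_++\Pi_0B\Pi_0+\Pi_-B\Pi_-,\qquad B_{\rm o}=B-B_{\rm d}.
\]
In an orthonormal eigenbasis of $A$, put
$\Omega_{ab}=(B_{\rm o})_{ab}/(\lambda_b(A)-\lambda_a(A))$ if $a$ and $b$ belong
to different blocks among these three, and $\Omega_{ab}=0$ otherwise. With
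$[Y,Y']=YY'-Y'Y$, we have
\[
  \Omega^\top=-\Omega,\qquad [A,\Omega]=-B_{\rm o},\qquad
  \|\Omega\|_F\le\frac{\|B\|_F}{\Delta_1}\le\frac{\|W\|_2\|W\|_F}{\Delta_1}.
\]
For $s\in[0,1]$, let $H_s=A+\mu(B_{\rm d}+sB_{\rm o})$. Then
\[
  \frac{d}{ds}\bigl(e^{-s\mu\Omega}H_se^{s\mu\Omega}\bigr)
  =\mu^2e^{-s\mu\Omega}\,[B_{\rm d}+sB_{\rm o},\Omega]\,e^{s\mu\Omega}.
\]
The spectrum of $B_{\rm d}+sB_{\rm o}=(1-s)B_{\rm d}+sB$ lies in the interval
$[\beta_\rho,\beta_1]$. Subtracting $\frac12(\beta_1+\beta_\rho)I$ leaves the
commutator unchanged and shows that its Frobenius norm is at most
$\omega\|\Omega\|_F$. Hence $\widetilde H=e^{-\mu\Omega}(A+\mu B)e^{\mu\Omega}$
satisfies
\begin{equation}\label{eq:sw}
  \|\widetilde H-H_0\|_F\le\mu^2\omega\|\Omega\|_F .
\end{equation}
The projector $\widetilde Q=e^{-\mu\Omega}Qe^{\mu\Omega}$ is leading for
$\widetilde H$. Differentiating $e^{-s\mu\Omega}Qe^{s\mu\Omega}$ and using
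$[Q,\Omega]=Q\Omega(I-Q)-(I-Q)\Omega Q$, we obtain
\begin{equation}\label{eq:rot}
  \|\widetilde Q-Q\|_F\le\mu\|[Q,\Omega]\|_F\le\mu\|\Omega\|_F .
\end{equation}

\emph{Step 2: the block diagonal problem.}
The operator $H_0=A+\mu B_{\rm d}$ is block diagonal, with middle block
$\lambda_r(A)I+\mu B_0$. The eigenvalues of the upper block exceed those of the
middle block by at least $\Delta_1-\mu\omega\ge\mu\omega>0$. The eigenvalues of
the lower block lie below those of the middle block by at least the same amount.
So the leading projectors of rank $r$ of $H_0$ are exactly the projectors
$\Pi_++P'$ of Proposition~\ref{prop:sol}, and
$\mu\min\{\Delta_2,\omega\}\le\sep_r(H_0)<\infty$.

By Lemma~\ref{lem:ties} and~\eqref{eq:sw}, one of these projectors $P$ satisfies
\[
  \|P-\widetilde Q\|_F\le\frac{2\mu\omega\|\Omega\|_F}{\min\{\Delta_2,\omega\}}
  \le2\Bigl(1+\frac\omega{\Delta_2}\Bigr)\mu\|\Omega\|_F .
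\]
Put $W_*=PW\in\mathcal S$. Adding~\eqref{eq:rot}, we conclude that
\[
  \|W_*-W_\mu\|_F\le\|W\|_2\|P-Q\|_F
  \le\Bigl(3+\frac{2\omega}{\Delta_2}\Bigr)\frac{\|W\|_2^2\|W\|_F}{\Delta_1}\,\mu .
  \qedhere
\]
\end{proof}

\section{Examples}

\begin{example}[A jump at $\mu\omega=\delta_0$]\label{ex:jump}
Let $r=1$, $W=\diag(1,\varepsilon)$ with $0<\varepsilon<1$, and
$X=\diag(0,1/\varepsilon)$. Then $\delta_0=1$, $\omega=1-\varepsilon^2$,
$W_0=\diag(0,\varepsilon)$ and $A+\mu B=\diag(\mu,1+\mu\varepsilon^2)$. For
$\mu\omega\ge1$, the matrix $W_\mu=\diag(1,0)$ solves~\eqref{eq:reg}, and it is
the only solution if $\mu\omega>1$. We have
\[
  \|W_0-W_\mu\|_F^2=1+\varepsilon^2=\|W\|_F^2=w_1 .
\]
At $\mu\omega=1$, this is twice the right-hand side of~\eqref{eq:exact},
and~\eqref{eq:linear} is an equality. The ratio of the error to
$\|W\|_2^2\|W\|_F\,\mu/\delta_0$ is then $1-\varepsilon^2$, which tends to $1$ as
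$\varepsilon\to0$.
\end{example}

\begin{example}[Dependence on $(\Delta_1\Delta_2)^{-1}$]\label{ex:product}
Let $r=2$, $\Delta>0$ and $0<\gamma\le1/4$. With $e_1,e_2,e_3$ the standard basis
of $\R^3$, take
\[
  B=\begin{pmatrix}1&\frac14&\frac14\\[1pt]\frac14&1+\gamma&0\\[1pt]
    \frac14&0&1\end{pmatrix},\qquad
  W=B^{1/2},\qquad X=\sqrt\Delta\,W^{-1}e_1 .
\]
By Gershgorin's theorem, the spectrum of $B$ lies in $[1/2,3/2]$. We have
$A=\diag(\Delta,0,0)$, $\Delta_1=\Delta$ and $\Delta_2=\gamma$. The set
$\mathcal S$ consists of $W_*=(I-e_3e_3^\top)W$ alone. Also,
$W_\mu=(I-xx^\top/\|x\|_2^2)W$, where $x$ is an eigenvector for the least
eigenvalue of $A+\mu B$.

By Theorem~\ref{thm:nogap}, for small $\mu$ we can take $x=(x_1,x_2,1)^\top$ with
$x_1,x_2\to0$. Write the eigenvalue as $\mu(1+\nu)$. The three rows of the
eigenvalue equation are
\[
  (\Delta-\mu\nu)x_1=-\tfrac\mu4(1+x_2),\qquad
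  (\gamma-\nu)x_2=-\tfrac14x_1,\qquad \nu=\tfrac14x_1 .
\]
Thus $\nu\to0$ and $x_2/\mu\to1/(16\Delta\gamma)$. Since
$\sigma_3(W)\ge1/\sqrt2$, the error is at least the sine of the angle between $x$
and $e_3$. Therefore
\[
  \liminf_{\mu\to0}\frac{\|W_*-W_\mu\|_F}{\mu}\ge\frac1{16\,\Delta_1\Delta_2}.
\]
On this family, \eqref{eq:nogap} is sharp as $\mu\to0$ up to an absolute
constant.
\end{example}

\end{document}
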